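# Beating Accelerated Message Passing for MAP Inference on Grids and Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) inference in pairwise Markov random fields is usually approached through the local polytope relaxation. On a grid or a bounded-degree planar graph with $m$ edges, the known ways of solving this linear program to error $\epsilon$ per edge in time linear in $m$ take $\widetilde O(m/\epsilon)$ operations. Accelerated message passing achieves this bound, and so does cutting the graph into pieces and applying an interior point method to each. We give a deterministic algorithm that takes $\widetilde O(m/\sqrt\epsilon)$ operations, for arbitrary bounded potentials on a fixed label set. It passes accelerated messages between regions of about $1/\epsilon$ vertices and takes interior point steps inside them. Up to logarithmic factors, all rounds together cost as much as solving each region once. In contrast, vertex-by-vertex message passing with a random or synchronous schedule needs $\Omega(m/\epsilon)$ updates, with or without acceleration.

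## 1. Introduction

MAP inference asks for a most probable configuration of a discrete graphical model. Since the problem is NP-hard, it is commonly relaxed to a linear program (LP) over the local polytope (Wainwright and Jordan, 2008). Many of the largest instances come from images, where the graph is a two-dimensional grid. The objective then grows with the number of edges $m$, so it is natural to fix the error per edge. For potentials bounded by one, we ask for a feasible point within $\epsilon m$ of the optimum, in time linear in $m$.

Two different methods do this in time $\widetilde O(m/\epsilon)$. The first smooths the LP and runs accelerated message passing for $\widetilde O(1/\epsilon)$ passes. The second deletes an $\epsilon$ fraction of the edges, leaving pieces with about $1/\epsilon^2$ vertices, and solves each piece by an interior point method. Lee et al. (2020), who analyzed accelerated message passing, asked how the two families compare. On these graphs they tie, and one might suspect that $1/\epsilon$ is the true cost.

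We show that it is not. Divide the graph into regions of $K^2$ vertices, where $K\approx\epsilon^{-1/2}$. Only an $O(1/K)$ fraction of the edges is cut, so about $K$ accelerated rounds suffice to reconcile the regions. One interior point solve of all regions costs about $K$ operations per edge. Solving them afresh in every round would cost $K^2\approx1/\epsilon$ per edge and gain nothing. Our algorithm pays for the rounds and for the solves additively.

### 1.1 Related Work

**MAP Inference.** The $1/\epsilon$ rate comes from smoothing (Nesterov, 2005), applied to MAP inference by Jojic et al. (2010) and Savchynskyy et al. (2011). Lee et al. (2020) accelerated exact block updates and proved a primal guarantee, which in our normalization is $\widetilde O(m^{5/2}/\epsilon^2)$ updates. Dual decomposition exchanges messages between subproblems that are easy to solve, such as trees or small factors (Komodakis et al., 2011; Martins et al., 2011). Partitioning also approximates the MAP problem itself on planar graphs, but at a cost exponential in $1/\epsilon$ (Jung and Shah, 2007).

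**Interior Point Methods on Separable Graphs.** Dong et al. (2024) solve LPs with planar structure to high accuracy in time $\widetilde O(m^{3/2})$. They maintain a nested dissection factorization (Lipton et al., 1979) under low-rank updates. We use their update principle, together with the lazy rescaling of robust interior point methods (Cohen et al., 2019; Lee and Vempala, 2021). The nearly linear algorithm for planar minimum-cost flow (Dong et al., 2022) relies on Laplacian structure. That structure is absent here, since planar local polytopes can encode arbitrary LPs (Průša and Werner, 2015). Rothberg (2026) studies a hybrid of first-order and interior point solvers experimentally.

**Damping and Reuse.** Our outer iteration is FISTA (Beck and Teboulle, 2009) with an added Bregman proximal term (Chen and Teboulle, 1993). The added term is a discrete form of Hessian-driven damping (Alvarez et al., 2002; Attouch et al., 2016), with the Hessian taken from the barrier. Counting interior point steps by path length follows Nesterov and Todd (2002). Separating the costs of two parts of an objective is the theme of gradient sliding (Lan, 2016), and Mokhtari and Patitucci (2026) use path length to control the reuse of curvature in a quasi-Newton method.

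### 1.2 Contributions

Our main result, Theorem 1, solves the relaxation in $\widetilde O(m/\sqrt\epsilon)$ operations on bounded-degree graphs with square-root separators.

| Method | Operations for error $\epsilon m$ |
|---|---|
| Smoothing and acceleration | $\widetilde O(m/\epsilon)$ |
| Interior point method on independent pieces | $\widetilde O(m/\epsilon)$ |
| Interior point method on the whole graph | $\widetilde O(m^{3/2})$ |
| Local message passing (Proposition 1) | $\Omega(m/\epsilon)$ |
| **Theorem 1** | $\widetilde O(m/\sqrt\epsilon)$ |

To our knowledge, this is the first algorithm that is linear in $m$ and has an exponent of $1/\epsilon$ below one. It improves on all the upper bounds above throughout $1/m\ll\epsilon\ll1$. For example, at $\epsilon=m^{-1/2}$ it reduces $m^{3/2}$ to $m^{5/4}$.

### 1.3 Notation

We count exact operations on real numbers. The number of labels $d$ and the graph parameter $\gamma$ of Definition 1 are constants. In our bounds, $\widetilde O$ hides powers of $\log(1/\epsilon)$, or equivalently of $\log K$. We use matrix multiplication with an exponent below $5/2$ (Coppersmith and Winograd, 1990). Products $x\odot z$ and quotients $x/z$ are entrywise, and $\|h\|_M^2=h^\top Mh$.

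For positive vectors, let
$$B(x)=-\sum_p\log x_p,\qquad H(x)=\nabla^2B(x)=\operatorname{diag}(x_p^{-2}).$$
The Bregman divergence of $B$ is $D(u,x)=\sum_p\psi(u_p/x_p)$, where $\psi(s)=s-1-\log s$. We use the elementary bounds
$$|s-1|\le2\psi(s)+1,\qquad \psi(s)\ge\tfrac14\min\{(s-1)^2,1\}.\tag{1}$$

## 2. Region Methods for MAP Inference

### 2.1 The Local Polytope

Let $G=(V,E)$ have $n$ vertices, none isolated, and $m$ edges. A marginal vector $\mu$ has a block $\mu_i\in\mathbb R^d$ for each vertex and a block $\mu_e\in\mathbb R^{d\times d}$ for each edge. Its dimension is $N=nd+md^2=O(m)$. Write $S_{e,i}(\mu)$ for the marginal of $\mu_e$ at the endpoint $i$. The local polytope $\mathbb L_2$ consists of the vectors whose blocks are probability distributions with $S_{e,i}(\mu)=\mu_i$ for all $i\in e$. Given a cost vector with $\|C\|_\infty\le1$, we wish to approximate
$$\mathrm{OPT}=\min_{\mu\in\mathbb L_2}\langle C,\mu\rangle .$$

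### 2.2 Regions

**Definition 1.** A *dissection* of $G$ is a binary tree of vertex sets with root $V$ and singleton leaves. Each internal node $U$ is the disjoint union of its two children, each child has at most $2|U|/3$ vertices, and at most $\gamma\sqrt{|U|}$ edges join the children.

We assume that $G$ has maximum degree at most $\gamma$ and that a dissection is given. For a rectangular grid with interactions of bounded range, repeatedly halving the longer side gives one. For a bounded-degree planar graph, one can be computed in time $O(n\log n)$ from the separator theorem of Lipton and Tarjan (1979). Dissections also exist for all bounded-degree graphs that exclude a fixed minor (Alon et al., 1990).

Fix an integer $K\ge2$. The *regions* are the maximal nodes of the dissection with at most $K^2$ vertices. Let $F$ be the set of edges between different regions. Charge the edges cut at a node equally to its vertices. Since sizes decrease geometrically along each branch,
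$$|F|\le\sum_{i\in V}\ \sum_{U\ni i,\ |U|>K^2}\frac{\gamma}{\sqrt{|U|}}\le\frac{6\gamma n}{K}.\tag{2}$$

### 2.3 Penalizing the Cut

Order the endpoints of each cut edge as $e=(i,j)$. Give the block $\mu_e$ to the region of $i$, and drop the constraint $S_{e,j}(\mu)=\mu_j$. The remaining constraints define a product $\mathcal P=\prod_R\mathcal P_R$ of polytopes, one for each region. All blocks of a point of $\mathcal P$ are still probability distributions. Define
$$\nu_e(\mu)=S_{e,j}(\mu)-\mu_j,\qquad f(\mu)=\langle C,\mu\rangle+\frac K2\sum_{e\in F}\|\nu_e(\mu)\|_2^2 .$$

**Lemma 1.** *From $\mu\in\mathcal P$ one can compute in time $O(m)$ a point $\mathsf{Repair}(\mu)\in\mathbb L_2$ of cost at most $f(\mu)+O(m/K^2)$.*

*Proof.* For each cut edge, relabel the endpoint $j$ in $\mu_e$ according to a maximal coupling of $S_{e,j}(\mu)$ and $\mu_j$. This restores the dropped constraint and preserves the others. The label changes with probability $\frac12\|\nu_e\|_1$, so the cost rises by at most
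$$\|\nu_e\|_1\le\frac K2\|\nu_e\|_2^2+\frac d{2K}.$$
Sum over $F$ and use (2). ∎

To bound the curvature of $f$ separately in each region, define $Q\succeq0$ by
$$\|h\|_Q^2=2\sum_{e=(i,j)\in F}\big(\|S_{e,j}(h)\|_2^2+\|h_j\|_2^2\big).$$
This matrix is block diagonal, with one block per vertex or edge, and it has norm $O(1)$. Moreover,
$$\nabla^2f\preceq KQ,\qquad \|\mu-\mu'\|_Q^2\le8|F|\quad\text{for }\mu,\mu'\in\mathcal P.\tag{3}$$

## 3. Accelerating Message Passing between Regions

In round $k$, the algorithm forms an extrapolated point $y^k$ and considers the functions
$$q(\mu)=\langle\nabla f(y^k),\mu\rangle+\frac K2\|\mu-y^k\|_Q^2,\qquad \varphi_t(\mu)=t\,q(\mu)+D(\mu,\mu^{k-1}).$$
Both are sums over regions, and we use the same symbols for the summands. Computing $\nabla f(y^k)$ requires only that each cut edge exchange the two vectors $S_{e,j}(y^k)$ and $y^k_j$.

Let $\mathcal T_R$ be the space of directions of the affine hull of $\mathcal P_R$, and set $\delta=10^{-3}K^{-2}$. A positive point $z\in\mathcal P_R$ is *$t$-centered* if there is a vector $\xi$ with
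$$\nabla\varphi_t(z)-\xi\perp\mathcal T_R,\qquad \|z\odot\xi\|_2\le\delta .\tag{4}$$

> **Algorithm 1** $\textsf{Region-MP}(G,C,K)$
>
> 1. Let $\mu^{-1}=\mu^0$ have uniform blocks, and let $a_0=0$.
> 2. For $k=1,\dots,K$:
>    - Set $a_k=\frac12\big(1+\sqrt{1+4a_{k-1}^2}\big)$.
>    - Set $y^k=\mu^{k-1}+\frac{a_{k-1}-1}{a_k}(\mu^{k-1}-\mu^{k-2})$.
>    - Exchange messages across the cut edges.
>    - In each region $R$, compute an $a_k$-centered point $\mu^k_R$.
> 3. Return $\mathsf{Repair}(\mu^K)$.

The weights satisfy $a_k^2-a_k=a_{k-1}^2$ and $k/2\le a_k\le k$.

A region finds its next point by following the minimizers of $\varphi_t$ as $t$ grows to $a_k$. It keeps a current point $x$, equal to $\mu_R^{k-1}$ at the start of the round. It also keeps a reference vector $\bar x\le1$ with
$$\|\log\bar x-\log x\|_\infty\le1/20.\tag{5}$$
Only $\bar x$ enters the matrices that are factorized, and it is updated lazily as described in Appendix C.

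> **Algorithm 2** $\textsf{Center}(t)$
>
> 1. Let $\bar t$ be the least integer power of $1.1$ with $\bar t\ge t$. Set $M=H(\bar x)+\bar tKQ$ and $z=x$.
> 2. Repeat $\Theta(\log K)$ times:
>    - If $\|(z-x)/x\|_2>1/20$, fail.
>    - Let $h\in\mathcal T_R$ minimize $\langle\nabla\varphi_t(z),h\rangle+\frac12\|h\|_M^2$.
>    - If $\|z\odot Mh\|_2\le\delta$, set $x=z$, update $\bar x$, and succeed.
>    - Otherwise set $z=z+h$.
> 3. Fail.

> **Algorithm 3** $\textsf{Advance}(t,t')$
>
> Call $\textsf{Center}(t')$. If it fails, set $s=(t+t')/2$ and call $\textsf{Advance}(t,s)$, then $\textsf{Advance}(s,t')$.

A successful call to $\textsf{Center}(t)$ yields a $t$-centered point, with $\xi=-Mh$. A failed call changes nothing. In round $k$, the region calls $\textsf{Advance}(a_k2^{-i},a_k2^{-i+1})$ for $i=\Lambda,\dots,1$, where $\Lambda$ is a sufficiently large integer of order $\log K$.

## 4. Main Results

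### 4.1 Local Algorithms

We first record the barrier that Algorithm 1 overcomes. In a *local algorithm*, each vertex initially knows its own potential and those of its edges. An update at a vertex reads and rewrites the states of that vertex and its neighbors. Computation within a vertex is free, and the output $\mu_i$ is determined by the final states of $i$ and its neighbors.

The updates occur either in synchronous rounds over all vertices, or at independent random vertices, each chosen with probability $O(1/m)$. On bounded-degree graphs, this model covers the iterates of both the standard and the accelerated algorithms of Lee et al. (2020).

**Proposition 1.** *Let $1/m\le\epsilon\le1/160$. A local algorithm that returns a point of $\mathbb L_2$ with expected error at most $\epsilon m$ on every two-label path with $m$ edges makes $\Omega(m/\epsilon)$ updates.*

The proof is a standard locality argument, given in Appendix A.

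### 4.2 The Region Algorithm

**Theorem 1.** *Let $G$ have bounded degree and a given dissection, and let $\|C\|_\infty\le1$. Algorithm 1 uses $O(mK\log^{O(1)}K)$ operations and returns $\widehat\mu\in\mathbb L_2$ with*
$$\langle C,\widehat\mu\rangle\le\mathrm{OPT}+O\!\left(\frac{m\log K}{K^2}\right).$$
*Consequently, for every $\epsilon\in(0,1/2]$, error $\epsilon m$ is reached in*
$$O\big(m\,\epsilon^{-1/2}\log^{O(1)}(1/\epsilon)\big)$$
*operations.*

The proof has three parts. We bound the total movement of the iterates, charge the centering steps of each region to its own share of that movement, and show that a step takes nearly linear amortized time.

#### 4.2.1 Convergence and Movement

Write $D_k=D(\mu^k,\mu^{k-1})=\sum_RD_{k,R}$, where $D_{k,R}$ is the contribution of region $R$.

**Lemma 2.** *The iterates satisfy*
$$f(\mu^K)\le\mathrm{OPT}+O(m\log K/K^2),\qquad \sum_{k=1}^Ka_kD_k=O(m\log K).$$

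*Proof.* Let $\mu^*\in\mathbb L_2$ be optimal, and put $u=(1-K^{-2})\mu^*+K^{-2}\mu^0$. Then $u\in\mathbb L_2$ and $f(u)\le\mathrm{OPT}+O(m/K^2)$. Since the blocks of $\mu^0$ are uniform,
$$D(u,\mu^0)=-\sum_p\log(u_p/\mu^0_p)\le2N\log K.$$
By Lemma 1, there is a constant $c$ such that $f(\mu)-f(u)\ge-cm/K^2$ for all $\mu\in\mathcal P$.

Set $v^k=\mu^{k-1}+a_k(\mu^k-\mu^{k-1})$ and
$$E_k=a_k^2\big(f(\mu^k)-f(u)\big)+cm+\frac K2\|u-v^k\|_Q^2+D(u,\mu^k).$$
Then $E_k\ge D(u,\mu^k)\ge0$. By (2) and (3), $E_0=O(m\log K)$.

Fix $k\ge1$, and let $\xi$ collect the vectors from (4) over all regions. Define the affine function
$$\Gamma(w)=\big\langle\nabla B(\mu^k)-\nabla B(\mu^{k-1})-\xi,\ w-\mu^k\big\rangle .$$
For $w\in\mathcal P$, convexity and (3) give
$$f(\mu^k)-f(w)\le\langle\nabla f(y^k),\mu^k-w\rangle+\frac K2\|\mu^k-y^k\|_Q^2 .$$
Substituting for $\nabla f(y^k)$ from (4) yields
$$f(\mu^k)-f(w)\le\frac K2\big(\|w-y^k\|_Q^2-\|w-\mu^k\|_Q^2\big)+\frac{\Gamma(w)}{a_k}.$$
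Take $w=(1-1/a_k)\mu^{k-1}+u/a_k$. For this choice,
$$w-y^k=(u-v^{k-1})/a_k,\qquad w-\mu^k=(u-v^k)/a_k.$$
Multiply by $a_k^2$, and use convexity of $f$ and $a_k^2-a_k=a_{k-1}^2$:
$$\begin{aligned}
&a_k^2\big(f(\mu^k)-f(u)\big)-a_{k-1}^2\big(f(\mu^{k-1})-f(u)\big)\\
&\qquad\le\frac K2\big(\|u-v^{k-1}\|_Q^2-\|u-v^k\|_Q^2\big)+(a_k-1)\Gamma(\mu^{k-1})+\Gamma(u).
\end{aligned}\tag{6}$$

For any positive $w$, (1) and (4) imply
$$|\langle\xi,w-\mu^k\rangle|\le\delta\sum_p|w_p/\mu^k_p-1|\le\delta\big(2D(w,\mu^k)+N\big).$$
The three-point identity for Bregman divergences therefore gives
$$\Gamma(w)\le D(w,\mu^{k-1})-(1-2\delta)D(w,\mu^k)-D_k+\delta N .$$
In particular, $\Gamma(\mu^{k-1})\le-D_k+\delta N$. Inserting both bounds into (6), we obtain
$$(1-2\delta)E_k+a_kD_k\le E_{k-1}+\delta KN.\tag{7}$$

Since $\delta\le10^{-3}K^{-2}$, induction gives $E_k\le2(E_0+N)$ for all $k\le K$. The first claim follows from $a_K\ge K/2$. Summing (7) gives
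$$\sum_ka_kD_k\le E_0+2\delta\sum_kE_k+N=O(m\log K).\qquad∎$$

#### 4.2.2 The Cost of a Region

The next two lemmas are proved in Appendices B and C.

**Lemma 3.** *In round $k$, region $R$ reaches an $a_k$-centered point after $O\big(\log K+\sqrt{D_{k,R}\log K}\big)$ calls to $\textsf{Center}$.*

**Lemma 4.** *The reference vector can be maintained so that (5) always holds and $T$ calls to $\textsf{Center}$ in region $R$ take $\widetilde O(|R|(T+K))$ operations in total. The calls may be spread over all $K$ rounds.*

Lemma 3 has no polynomial dependence on the size of the region or on the stiffness of the penalty. Lemma 4 allows one set of factorizations to serve the entire run.

#### 4.2.3 Completing the Proof

*Proof of Theorem 1.* Lemmas 1 and 2 give the error bound. By Lemmas 3 and 4, the number of operations is
$$\widetilde O\Big(mK+\sum_R\sum_{k=1}^K|R|\sqrt{D_{k,R}}\Big).$$
We have $\sum_R|R|^2\le K^2n$ and $\sum_k1/a_k=O(\log K)$. Cauchy–Schwarz and Lemma 2 give
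$$\sum_{R,k}|R|\sqrt{D_{k,R}}\le\Big(\sum_{R,k}\frac{|R|^2}{a_k}\Big)^{1/2}\Big(\sum_ka_kD_k\Big)^{1/2}=O(mK\log K).$$
For the last assertion, take $K$ to be a sufficiently large constant times $\sqrt{\epsilon^{-1}\log(2/\epsilon)}$. ∎

**Remark.** Fast matrix multiplication is not needed to beat $1/\epsilon$. With the classical algorithm, Lemma 4 loses a factor $\widetilde O(\sqrt K)$, as shown in Appendix C. The total is then $\widetilde O(m\epsilon^{-3/4})$.

## 5. Rounding to Integral Solutions

Say that an assignment $x^*$ has *margin* $\tau>0$ if
$$\langle C,\mu\rangle-\mathrm{OPT}\ge\tau\sum_i\big(1-\mu_i(x_i^*)\big)\qquad\text{for all }\mu\in\mathbb L_2 .$$
Such a margin exists exactly when the vertex blocks of every LP optimum are those of $x^*$. In that case $x^*$ is the unique MAP assignment.

**Corollary 1.** *Suppose that $x^*$ has margin $\tau\le1$, and let $\zeta\in(0,1)$. In $\widetilde O(m/\sqrt{\tau\zeta})$ operations one can compute an assignment that agrees with $x^*$ on all but $\zeta n$ vertices.*

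*Proof.* Give each vertex a label of largest mass under $\widehat\mu_i$. A mistake requires $\widehat\mu_i(x_i^*)\le1/2$, so there are at most $2\epsilon m/\tau$ mistakes. Apply Theorem 1 with $\epsilon=\tau\zeta/(2\gamma)$. ∎

## 6. Conclusion

On grids and bounded-degree planar graphs, message passing and interior point steps together solve the MAP relaxation with a quadratically better dependence on accuracy than the known bounds for either one alone. The result is a bound on exact arithmetic operations; we have not studied numerical stability or practical performance.

We do not prove that the exponent $1/2$ is optimal. At $\epsilon=1/m$ our bound matches the $\widetilde O(m^{3/2})$ of Dong et al. (2024), so a smaller exponent would also improve on their algorithm at that accuracy. Unbounded degrees and three-dimensional grids remain open. In three dimensions, the dense boundary matrix of a region is larger than the region itself, by the same factor that is saved in rounds.

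## A. Proof of Proposition 1

Let $L=\lfloor1/(40\epsilon)\rfloor\ge4$. The path contains at least $m/(6L)$ vertex-disjoint segments of $2L$ edges. Each edge in a segment costs one if its labels differ. The two end vertices of a segment cost one for differing from independent fair bits $s$ and $s'$, respectively. All other costs are zero.

The LP optimum on a segment is $|s-s'|$. If the middle vertex has mass $p$ on label one, the triangle inequality shows that the segment costs at least $|p-s|+|p-s'|$. When $p$ is independent of the bits, the expected excess is therefore at least $1/2$. The excess is never negative.

For each bit, consider the furthest vertex toward the middle that its information could have reached. This frontier depends only on the schedule. It advances by at most two in a synchronous round. Under a random schedule, it advances by at most two per update, and does so with probability $O(1/m)$.

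Suppose there are at most $cmL$ updates, for a sufficiently small constant $c$. By Markov's inequality, with probability at least $1/2$ neither frontier reaches the middle vertex or its neighbors. The expected total error is then at least
$$\frac14\cdot\frac m{6L}>\epsilon m.\qquad∎$$

## B. Proof of Lemma 3

Fix the region and the round. Let $x^0=\mu_R^{k-1}$, and let $x(t)$ be the minimizer of $\varphi_t$ on $\mathcal P_R$. It is positive, and $\nabla\varphi_t(x(t))\perp\mathcal T_R$. Write
$$\|h\|_{z,t}^2=\|h/z\|_2^2+tK\|h\|_Q^2,\qquad \mathcal D(t)=D(x(t),x^0).$$
For positive $z$ and $z'$, we have the exact identity
$$\nabla\varphi_t(z)-\nabla\varphi_t(z')=\widetilde M(z-z'),\qquad \widetilde M=\operatorname{diag}\big(1/(z_pz'_p)\big)+tKQ.\tag{8}$$

### B.1 Centered Points

We claim that a $t$-centered point $z$ satisfies
$$\|z-x(t)\|_{z,t}\le2\delta.\tag{9}$$
Put $h=z-x(t)$ and $\sigma=\|h/z\|_2$. Then $x(t)\le(1+\sigma)z$ entrywise, so (4) and (8) give
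$$\frac{\|h\|_{z,t}^2}{1+\sigma}\le\langle\xi,h\rangle\le\delta\sigma .$$
This first implies $\sigma\le2\delta$, and then (9).

The region has $O(K^2)$ coordinates. The entries of $y^k$ are bounded, so those of $\nabla q(x^0)$ are $O(K)$. Since $\nabla\varphi_t(x^0)=t\nabla q(x^0)$, the point $x^0$ is $t$-centered whenever $t$ is at most a small constant times $\delta K^{-2}$. In particular, it is $a_k2^{-\Lambda}$-centered. By induction, every call $\textsf{Advance}(t,t')$ starts at a $t$-centered point and has $t<t'\le2t$.

### B.2 When Centering Succeeds

We show that $\textsf{Center}(t)$ succeeds if the current point $x$ satisfies
$$\|x(t)-x\|_{x,t}\le1/100.\tag{10}$$
By (5), the initial point $z=x$ has $\|z-x(t)\|_M\le0.011$. As long as this bound holds, $\|(z-x)/x\|_2\le0.022$, so the first test does not fail. Furthermore, the matrix in (8) with $z'=x(t)$ satisfies
$$\tfrac12M\preceq\widetilde M\preceq\tfrac32M.$$

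The step is $h=-A(z-x(t))$, where $A$ is the operator on $\mathcal T_R$ that represents the quadratic form $\widetilde M$ in the inner product of $M$. This operator is self-adjoint, with spectrum in $[1/2,3/2]$. Each iteration therefore halves $\|z-x(t)\|_M$ or better, and $\|h\|_M\le\frac32\|z-x(t)\|_M$.

Finally, $H(\bar x)\succeq I$ and $\bar t=O(K)$, so $M\preceq O(K^2)H(\bar x)$. Hence
$$\|z\odot Mh\|_2\le2\|Mh\|_{H(\bar x)^{-1}}=O(K)\|h\|_M,$$
which falls below $\delta$ within $O(\log K)$ iterations.

### B.3 Counting Failures

For $t<t'$, let $g=\varphi_t(x(t'))-\varphi_t(x(t))$. Optimality of $x(t)$ gives
$$g=D(x(t'),x(t))+\frac{tK}2\|x(t')-x(t)\|_Q^2\ge0 .$$
Optimality of $x(t')$ gives $q(x(t'))-q(x(t))\le-(\mathcal D(t')-\mathcal D(t))/t'$. Therefore
$$g\le(1-t/t')\big(\mathcal D(t')-\mathcal D(t)\big).\tag{11}$$
In particular, $\mathcal D$ is nondecreasing.

By (1), there is an absolute constant $c_0>0$ such that $g\le c_0$ implies $\|x(t')-x(t)\|_{x(t),t}\le10^{-3}$. Together with (9) and $t'\le2t$, this gives (10) at $t'$. Thus the call to $\textsf{Center}$ in $\textsf{Advance}(t,t')$ can fail only if $g>c_0$.

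At recursion depth $j$ there are at most $\Lambda2^j$ intervals. They have disjoint interiors, and each satisfies $1-t/t'\le2^{-j}$. By (11), at most $2^{-j}\mathcal D(a_k)/c_0$ of them fail. The recursion therefore terminates, and the total number of failures is at most
$$\sum_{j\ge0}\min\big\{\Lambda2^j,\ 2^{-j}\mathcal D(a_k)/c_0\big\}=O\big(\sqrt{\Lambda\,\mathcal D(a_k)}\big).$$
The number of calls is $\Lambda$ plus twice the number of failures.

It remains to compare $\mathcal D(a_k)$ with $D_{k,R}$. Write $x_p(a_k)=\mu^k_p(1+\eta_p)$. By (9), $\|\eta\|_2\le2\delta$, and hence $\|\eta\|_1=O(1)$. Apply the identity
$$\psi(s(1+\eta))=\psi(s)+(s-1)\eta+\psi(1+\eta)$$
in each coordinate, with $s=\mu^k_p/x^0_p$. Using (1) and $\psi(1+\eta_p)\le\eta_p^2$, we get $\mathcal D(a_k)\le2D_{k,R}+O(1)$. ∎

## C. Proof of Lemma 4

### C.1 Updating the Reference Vector

We use the dyadic rule of Lee and Vempala (2021, Algorithm 4). Let $x^{(0)},x^{(1)},\dots$ be the successive current points of the region over the whole run. The first test in $\textsf{Center}$ ensures that
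$$\|\log x^{(s)}-\log x^{(s-1)}\|_2\le1/10.$$
Choose $J=\Theta(\log K)$ so that $2^J$ exceeds the number of coordinates in the region, and start with $\bar x=x^{(0)}$.

At step $s$, consider each $j<J$ such that $2^j$ divides $s$. Reset $\bar x_p=x_p^{(s)}$ for every coordinate with
$$|\log x_p^{(s)}-\log x_p^{(s-2^j)}|\ge\frac1{40J}.$$
If $2^J$ divides $s$, reset all coordinates.

The time since a coordinate was last reset splits into at most $2J$ aligned dyadic intervals. On each of them, its logarithm changed by less than $1/(40J)$. This proves (5).

Let $\kappa_s$ be the number of coordinates reset at step $s$. If $j\le J$ is largest with $2^j\mid s$, then $\kappa_s=O(J^24^j)$. At most $T/2^j$ of the first $T$ steps are divisible by $2^j$. Hence
$$\sum_{s\le T}\sqrt{\kappa_s}=O(TJ^2).\tag{12}$$

### C.2 Solving the Linear Systems

The space $\mathcal T_R$ has a local parametrization. Choose a zero-sum vector $h_i$ at each vertex. For an internal edge $e=ij$, write
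$$h_e=(h_i\mathbf1^\top+\mathbf1h_j^\top)/d+w_e,$$
where $w_e$ has zero row and column sums. For a cut edge owned by $i$, write $h_e=h_i\mathbf1^\top/d+w_e$, where $w_e$ has zero row sums. Assign each $w_e$ to an endpoint in $R$.

Each vertex now owns $O(1)$ parameters. The positive definite form $\|h\|_M^2$ is a sum of terms, each involving one vertex or two adjacent vertices. Changing one entry of $\bar x$ changes one term by a matrix of rank one.

We eliminate the parameters along the subtree of the dissection rooted at $R$. For a node $U$, let $\partial U$ be the set of its vertices that have a neighbor in $R\setminus U$. At a leaf, let $W_U$ be the term of that vertex. At a node with children $U_1$ and $U_2$, let $W_U$ be the matrix on $\partial U_1\cup\partial U_2$ obtained by adding the children's Schur complements and the terms of the edges between them.

Write $W_U$ in block form, with index 2 for the parameters of $\partial U$ and index 1 for the rest. The block $W_{11}$ is positive definite, because it is a pivot in block Gaussian elimination of a positive definite matrix. Store $W_U$ and $W_{11}^{-1}$, and pass the Schur complement $W_{22}-W_{21}W_{11}^{-1}W_{12}$ to the parent.

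Let $b_U$ be the dimension of $W_U$. One upward and one downward pass solve a linear system in $O(|R|+\sum_Ub_U^2)$ operations. We claim that
$$\sum_Ub_U^2=\widetilde O(|R|).\tag{13}$$

The subtree has height $\ell=O(\log K)$. For a proper ancestor $A\subseteq R$ of $U$, let $c(A,U)$ count the edges cut at $A$ that meet $U$. Then
$$|\partial U|^2\le\ell\sum_Ac(A,U)^2.$$
For fixed $A$, the nodes $U$ at any one depth are disjoint, so their values $c(A,U)$ sum to at most $2\gamma\sqrt{|A|}$. Their squares thus sum to at most $4\gamma^2|A|$. Summing over depths and over $A$ gives $\sum_U|\partial U|^2=O(\ell^3|R|)$, which proves (13).

In particular, $b_U=\widetilde O(K)$. Building the factorization takes $O(\sum_Ub_U^3)=\widetilde O(|R|K)$ operations, even with classical arithmetic.

### C.3 Updating the Factorization

Suppose that $\kappa\ge1$ entries of $\bar x$ change. Following Dong et al. (2024), we propagate the change upward in factored form. Suppose that $W_U$ changes by $XY^\top$, and split $X$ and $Y$ into the same two blocks of rows. With the old values of $W_U$, set
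$$Z=I+Y_1^\top W_{11}^{-1}X_1.$$
This matrix is invertible because the new pivot is invertible. By the Woodbury identity, the inverse pivot changes by
$$-W_{11}^{-1}X_1Z^{-1}Y_1^\top W_{11}^{-1},$$
and the Schur complement changes by
$$(X_2-W_{21}W_{11}^{-1}X_1)\,Z^{-1}\,(Y_2-W_{21}W_{11}^{-1}Y_1)^\top .$$

The latter is a product of two factors with as many columns as $X$. If these factors have more columns than rows, multiply them out and pass up the product with the identity as its second factor.

The parent concatenates the factors from its children with those from its own changed edge terms. Its number of columns $\kappa_U$ is at most the number of changes inside it, and is also $O(b_U)$. All the required products and inverses can be computed by tiling into square blocks of side $\kappa_U$. With a multiplication exponent below $5/2$, this takes
$$O\big((b_U/\kappa_U)^2\kappa_U^{5/2}\big)=O\big(b_U^2\sqrt\kappa\big)$$
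operations. By (13), the whole update takes $\widetilde O(|R|\sqrt\kappa)$. With classical multiplication, the cost at a node is instead $O(b_U^2\kappa_U)=\widetilde O(b_U^2\sqrt{\kappa K})$, which justifies the remark in Section 4.

Over the entire run, $\bar t$ takes only $O(\log K)$ possible values, since $2^{-\Lambda}\le t\le K$. We keep one factorization for each value and update all of them whenever $\bar x$ changes. Their initialization costs $\widetilde O(|R|K)$. By (12), their updates cost $\widetilde O(|R|T)$ in total. Each call to $\textsf{Center}$ also performs $O(\log K)$ solves and vector operations, at cost $\widetilde O(|R|)$. Adding these costs proves the lemma. ∎
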